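\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\grad}{grad}
\newcommand{\m}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof for the globalized Riemannian Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the convergence theorem of Bortoloti, Fernandes and Ferreira for a damped Newton method that seeks a singularity of a vector field on a Riemannian manifold. Criticality of accumulation points, convergence of the whole sequence, acceptance of the unit step and the superlinear rate all follow from one first-order estimate for the norm of the field. No local convergence theorem for Newton method is needed. The original statement omits two restrictions on the angle parameter that its proof uses, and two examples in the plane show that it is false without them. We prove the theorem in every case covered by the original argument, and we obtain the superlinear rate up to the best possible threshold in terms of the condition number.
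\end{abstract}

\noindent{\bf Keywords:} Riemannian Newton Method $\cdot$ Global Convergence $\cdot$ Superlinear Rate $\cdot$ Angle Test.

\medskip
\noindent{\bf AMS Subject Classification:} 90C30, 49M15, 65K05.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%
Many problems with orthogonality or positivity constraints amount to finding a singularity, that is, a zero, of a vector field $X$ on a Riemannian manifold \cite{AMS}. Started near a singularity at which the covariant derivative $\nabla X$ is continuous and nonsingular, Newton method converges superlinearly \cite{FFY}. To handle distant starting points, Bortoloti, Fernandes, Ferreira and Yuan \cite{BFFY} damped the Newton step by an Armijo search for the merit function $\varphi=\|X\|^2/2$ along geodesics. A nonsmooth version appears in \cite{OO}. Bortoloti, Fernandes and Ferreira \cite{BFF} then allowed a general retraction and added an angle test: the Newton direction is kept only if the cosine of its angle with $-\grad\varphi$ is at least a parameter $\theta\in[0,1]$. Their main result \cite[Theorem~3]{BFF} asserts that, for a $C^1$ field, every accumulation point $\bar p$ of the iterates is critical for $\varphi$, and that if $\nabla X(\bar p)$ is nonsingular, then $X(\bar p)=0$ and the iterates converge to $\bar p$ superlinearly.

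This statement has to be read with two restrictions on $\theta$. The proof of criticality in \cite{BFF} divides by $\theta$, so it needs $\theta>0$. The proof of the rate assumes that the Newton direction passes the test near $\bar p$, which \cite[Lemma~5]{BFF} guarantees for $\theta<1/\kappa$, where $\kappa$ is the condition number of $\nabla X(\bar p)$. As we shall see, each of the two conclusions becomes false if its restriction is simply dropped.

The proofs in \cite{BFFY,OO,BFF} share a plan in three stages. Criticality is obtained by extracting subsequences and separating cases according to the behavior of the stepsizes and, in \cite{BFF}, of the directions. A local theory of the undamped method then bounds the distance from a Newton iterate to $\bar p$, using the inverse of the retraction and a constant that measures how fast its curves spread apart. Finally, this distance bound is converted into a bound on $\varphi$, to show that the unit step is accepted.

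Our contribution is a proof in which all three stages are replaced by direct applications of the scalar estimate
\[
\|X(R_pw)\|=\|X(p)+\nabla X(p)w\|+o(\|w\|),
\]
where $R$ is the retraction. The estimate is an instance of the mean value inequality. Near a noncritical point it shows that one fixed stepsize always passes the Armijo test. At a nonsingular zero it shows that the residual $\|X\|$ is comparable to the distance from that zero. For a Newton direction the first term on the right vanishes, which gives the unit step and the rate together. The argument also yields more: convergence to a nonsingular accumulation point holds for every $\theta\in[0,1]$, and the bound $1/\kappa$ improves to the sharp value $2\kappa/(1+\kappa^2)$.

The underlying ideas are classical in linear spaces. Measuring the rate by the residual goes back to Dembo, Eisenstat and Steihaug \cite{DES}. The closest model for our argument is the analysis of inexact Newton methods by Eisenstat and Walker \cite{EW}, which rests on a locally uniform linearization; see \cite{CLJ} for a version for maps from a manifold into a linear space. Our estimate is a form of strict differentiability, a notion used for Newton method on vector bundles in \cite{WS}. Excluding an accumulation point by a locally uniform decrease is a device of Polak \cite{Polak}, and trapping the iterates near a solution is the idea of the capture theorem \cite[Section~1.2]{Bertsekas}. No result from these works is used without proof.

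Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:local} proves the estimate. The algorithm and the main theorem are in Section~\ref{sec:global}. Section~\ref{sec:examples} shows that the restrictions on $\theta$ are needed, and Section~\ref{sec:conclusions} contains final remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout, $\m$ is an $n$-dimensional Riemannian manifold with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, distance $d$ and Levi-Civita connection $\nabla$, and $B_r(p)$ is the open ball with center $p$ and radius $r$. For a differentiable vector field $X$, the linear map $\nabla X(p)$ of $T_p\m$ is $w\mapsto\nabla_wX$, and $\nabla X(p)^*$ is its adjoint. Continuity of $\nabla X$ at a point means continuity of its matrix in a smooth local frame. We need two textbook facts about a point $\bar p\in\m$; see \cite[Chapter~3]{doCarmo}.
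\begin{itemize}
\item[(F1)] Near $\bar p$ there is a smooth orthonormal frame $E_1,\dots,E_n$ with $\nabla E_i(\bar p)=0$ for all $i$. It is obtained by parallel transport of an orthonormal basis along the geodesics issuing from $\bar p$.
\item[(F2)] For small $r>0$, the map $\exp_{\bar p}$ sends $\{w\in T_{\bar p}\m:\|w\|<r\}$ onto $B_r(\bar p)$, and $d(\exp_{\bar p}w,\bar p)=\|w\|$ on that set.
\end{itemize}

\begin{definition}
A \emph{retraction} is a smooth map $(p,w)\mapsto R_pw\in\m$, defined on $T\m$ or on an open neighborhood of its zero section, such that $R_p0=p$ and the derivative $R_p'(0)$ is the identity of $T_p\m$ for every $p$.
\end{definition}

The exponential map is an example. From now on, $\Omega\subset\m$ is open and $X$ is a differentiable vector field on $\Omega$. The problem is to solve $X(p)=0$. Its \emph{merit function} and the gradient of that function are
\begin{equation}\label{eq:merit}
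\varphi(p)=\tfrac12\|X(p)\|^2,\qquad \grad\varphi(p)=\nabla X(p)^*X(p).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local behavior of the residual}\label{sec:local}
%%%%%%%%%%%%%%%%%%%%%%%%%%
This section contains all the geometry that the proof requires. Given $\bar p\in\Omega$, we call a quantity $e(p,w)$, with $w\in T_p\m$, $o(\|w\|)$ if for every $\varepsilon>0$ there is $\delta>0$ such that $e(p,w)$ is defined and $|e(p,w)|\le\varepsilon\|w\|$ whenever $p\in B_\delta(\bar p)$ and $\|w\|<\delta$.

\begin{lemma}\label{le:main}
Let $\nabla X$ be continuous at $\bar p\in\Omega$. Then, for any retraction $R$,
\begin{align}
\|X(R_pw)\|&=\|X(p)+\nabla X(p)w\|+o(\|w\|),\label{eq:norm}\\
\varphi(R_pw)&=\varphi(p)+\langle\grad\varphi(p),w\rangle+o(\|w\|).\label{eq:phi}
\end{align}
\end{lemma}
\begin{proof}
Use the frame in (F1) to identify the tangent spaces near $\bar p$ isometrically with $\R^n$. Then $X$ becomes the $\R^n$-valued map $F$ with components $F_i=\langle X,E_i\rangle$. Since
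\[
F_i'(q)w=\langle\nabla X(q)w,E_i(q)\rangle+\langle X(q),\nabla E_i(q)w\rangle,
\]
we have $F'(q)\to\nabla X(\bar p)$ as $q\to\bar p$. The map $h_p(w)=F(R_pw)-F(p)-\nabla X(p)w$ vanishes at $w=0$, and its derivative
\[
h_p'(w)=F'(R_pw)R_p'(w)-\nabla X(p)
\]
tends to $\nabla X(\bar p)-\nabla X(\bar p)=0$ as $(p,w)\to(\bar p,0)$. The mean value inequality on the segment $[0,w]$ gives $\|h_p(w)\|=o(\|w\|)$, and \eqref{eq:norm} follows by the triangle inequality. Squaring \eqref{eq:norm} gives \eqref{eq:phi}, because $X$ and $\nabla X$ are bounded near $\bar p$.
\end{proof}

Applied to the exponential map, the lemma compares the residual with the distance.

\begin{corollary}\label{co:bound}
Let $X(\bar p)=0$, and let $\nabla X$ be continuous and nonsingular at $\bar p$. Then there are $r,K>0$ such that
\begin{equation}\label{eq:bound}
K^{-1}d(p,\bar p)\le\|X(p)\|\le K\,d(p,\bar p),\qquad\forall\,p\in B_r(\bar p).
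\end{equation}
\end{corollary}
\begin{proof}
With $R=\exp$ and $p=\bar p$, \eqref{eq:norm} reads $\|X(\exp_{\bar p}w)\|=\|\nabla X(\bar p)w\|+o(\|w\|)$. For small $w$, the right-hand side lies between two fixed positive multiples of $\|w\|$. Now apply (F2).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Globalization of Newton method}\label{sec:global}
%%%%%%%%%%%%%%%%%%%%%%%%%%
We now fix a retraction $R$, recall the method, and prove that it converges.

\subsection{Modified damped Newton method}
The following is \cite[Algorithm~3]{BFF}, with its terminal cases collected in one stopping test. A trial point that is undefined or lies outside $\Omega$ is regarded as failing \eqref{eq:armijo}.

\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Modified damped Newton method}
\begin{description}
\item[Step 0.] Fix $\sigma\in(0,1/2)$, $\theta\in[0,1]$ and $p_0\in\Omega$. Put $k=0$.
\item[Step 1.] Let $g_k=\grad\varphi(p_k)$, and stop if $g_k=0$. Look for a solution $v\in T_{p_k}\m$ of
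\begin{equation}\label{eq:newton}
X(p_k)+\nabla X(p_k)v=0.
\end{equation}
If there is one, and the chosen solution satisfies
\begin{equation}\label{eq:angle}
-\langle g_k,v\rangle\ge\theta\|g_k\|\|v\|,
\end{equation}
put $v_k=v$ (a \emph{Newton iteration}). If not, put $v_k=-g_k$ (a \emph{gradient iteration}).
\item[Step 2.] Let $s_k=-\langle g_k,v_k\rangle$, and let $\alpha_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:armijo}
\varphi(R_{p_k}(tv_k))\le\varphi(p_k)-\sigma ts_k.
\end{equation}
\item[Step 3.] Put $p_{k+1}=R_{p_k}(\alpha_kv_k)$, increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}
\hrule\medskip

By \eqref{eq:merit} and \eqref{eq:newton},
\begin{equation}\label{eq:slope}
s_k=\|X(p_k)\|^2\ \text{ in a Newton iteration},\qquad s_k=\|g_k\|^2\ \text{ in a gradient iteration}.
\end{equation}
If $g_k\ne0$, then $X(p_k)\neq0$ and $s_k>0$. The derivative of $t\mapsto\varphi(R_{p_k}(tv_k))$ at $0$ is then $-s_k<-\sigma s_k$, so $\alpha_k$ exists and $\varphi(p_{k+1})<\varphi(p_k)$. A finite run ends at a critical point of $\varphi$. As in \cite{BFF}, we therefore consider only infinite runs.

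The next lemma says when the angle test is passed. It is a form of the Kantorovich--Wielandt inequality \cite[Section~7.4]{HJ}. For a nonsingular linear map $A$ with condition number $\kappa=\|A\|\|A^{-1}\|$, put
\[
\tau(A)=\frac{2\kappa}{1+\kappa^2}.
\]
Note that $\tau(A)\geq1/\kappa$ and that $\tau(A)$ depends continuously on $A$.

\begin{lemma}\label{le:angle}
If $A=\nabla X(p_k)$ is nonsingular and $\theta\le\tau(A)$, then iteration $k$ is a Newton iteration.
\end{lemma}
\begin{proof}
Let $v$ solve \eqref{eq:newton} and put $S=A^*A$, so that $g_k=-Sv$. If $a\le b$ are the extreme singular values of $A$, then $(b^2I-S)(S-a^2I)$ is positive semidefinite. Hence
\[
(a^2+b^2)\langle Sv,v\rangle\ge\|Sv\|^2+a^2b^2\|v\|^2\ge2ab\|Sv\|\|v\|.
\]
Since $2ab/(a^2+b^2)=\tau(A)$, this gives \eqref{eq:angle}.
\end{proof}

\subsection{Convergence analysis}
We can now prove the main theorem. Its continuity hypothesis holds automatically when $X$ is of class $C^1$.

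\begin{theorem}\label{th:main}
Let $\{p_k\}$ be an infinite sequence generated by Algorithm~\ref{alg}, and let $\bar p\in\Omega$ be an accumulation point at which $\nabla X$ is continuous.
\begin{itemize}
\item[(i)] If $\theta>0$ or $\nabla X(\bar p)$ is nonsingular, then $\grad\varphi(\bar p)=0$.
\item[(ii)] If $\nabla X(\bar p)$ is nonsingular, then $X(\bar p)=0$ and $p_k\to\bar p$.
\item[(iii)] If $\nabla X(\bar p)$ is nonsingular and there are only finitely many gradient iterations, as is always the case when $\theta<\tau(\nabla X(\bar p))$, then $\alpha_k=1$ for all large $k$ and $d(p_{k+1},\bar p)/d(p_k,\bar p)\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\nabla X(\bar p)$ is nonsingular, then $\|\nabla X(p)\|$ and $\|\nabla X(p)^{-1}\|$ are at most some constant $L$ near $\bar p$. There $v_k$ is $-\nabla X(p_k)^{-1}X(p_k)$ or $-\nabla X(p_k)^*X(p_k)$, so in the nonsingular case
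\begin{equation}\label{eq:length}
\|v_k\|\le L\|X(p_k)\|\qquad\text{for all $p_k$ near $\bar p$}.
\end{equation}

(i) Suppose that $\grad\varphi(\bar p)\ne0$, so that also $X(\bar p)\ne0$. By continuity and \eqref{eq:slope}, the numbers $\|g_k\|$ and $s_k$ stay between positive constants for $p_k$ near $\bar p$. If $\theta>0$, both kinds of direction satisfy \eqref{eq:angle}, whence $\|v_k\|\le s_k/(\theta\|g_k\|)$. If $\theta=0$, we have \eqref{eq:length}. Thus there are $c,C>0$ with $s_k\ge c$ and $\|v_k\|\le C$ for all $p_k$ near $\bar p$.

Take the $\delta$ that \eqref{eq:phi} provides for $\varepsilon=(1-\sigma)c/C$, and fix $t\in\{1,\frac12,\frac14,\dots\}$ with $tC<\delta$. For all $p_k$ near $\bar p$,
\[
\varphi(R_{p_k}(tv_k))\le\varphi(p_k)-ts_k+(1-\sigma)tc\le\varphi(p_k)-\sigma ts_k .
\]
Hence $\alpha_k\ge t$ and $\varphi(p_{k+1})\le\varphi(p_k)-\sigma tc$ for infinitely many $k$. This is impossible, because $\{\varphi(p_k)\}$ is decreasing and nonnegative.

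(ii) By (i), $\nabla X(\bar p)^*X(\bar p)=0$, so $X(\bar p)=0$. The decreasing sequence $\{\|X(p_k)\|\}$ accumulates at $\|X(\bar p)\|=0$, and therefore tends to $0$. Let $r$ and $K$ be as in Corollary~\ref{co:bound}. By \eqref{eq:length} and the continuity of $X$ and $R$, there is $\rho\in(0,r)$ such that $p_k\in B_\rho(\bar p)$ implies $p_{k+1}\in B_r(\bar p)$, and hence
\begin{equation}\label{eq:trap}
d(p_{k+1},\bar p)\le K\|X(p_{k+1})\|.
\end{equation}
For large $k$ the right-hand side is less than $\rho$. So the sequence, which visits $B_\rho(\bar p)$ infinitely often, eventually stays there, and \eqref{eq:trap} gives $p_k\to\bar p$.

(iii) If $\theta<\tau(\nabla X(\bar p))$, then $\theta<\tau(\nabla X(p_k))$ for large $k$ by (ii), and Lemma~\ref{le:angle} leaves only finitely many gradient iterations. Assume now just that there are finitely many. We have $p_k\to\bar p$ and, by \eqref{eq:length}, $\|v_k\|\to0$. Since $v_k$ solves \eqref{eq:newton} for large $k$, \eqref{eq:norm} and \eqref{eq:length} give
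\begin{equation}\label{eq:fast}
\|X(R_{p_k}v_k)\|=o(\|v_k\|)=o(\|X(p_k)\|)\qquad\text{as }k\to\infty.
\end{equation}
By \eqref{eq:slope}, the test \eqref{eq:armijo} with $t=1$ reads $\|X(R_{p_k}v_k)\|^2\le(1-2\sigma)\|X(p_k)\|^2$. As $\sigma<1/2$, it is passed for large $k$. Then $\alpha_k=1$, and \eqref{eq:fast} says that $\|X(p_{k+1})\|/\|X(p_k)\|\to0$. By \eqref{eq:bound}, $d(p_{k+1},\bar p)/d(p_k,\bar p)\to0$.
\end{proof}

\begin{remark}
Since $\tau\ge1/\kappa$, Theorem~\ref{th:main} contains \cite[Theorem~3]{BFF} under the restrictions used in its proof. For $\theta=0$, every solution of \eqref{eq:newton} satisfies \eqref{eq:angle}, and all three parts apply at a nonsingular accumulation point. This proves \cite[Theorem~2]{BFF}, which is stated there without proof. With $R=\exp$, it also gives the superlinear part of the main theorem of \cite{BFFY}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%
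\section{Sharpness and examples}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%
Nothing in this section is needed for the proof above. Its purpose is to justify the two places where Theorem~\ref{th:main} has a hypothesis absent from the wording of \cite[Theorem~3]{BFF}. In both examples, $\m=\Omega=\R^2$ has the Euclidean metric and $R_pw=p+w$.

\subsection{Criticality can fail without the angle test}
It is known from Powell \cite{Powell} and from Byrd, Marazzi and Nocedal \cite{BMN} that Newton method with a line search can stall at a noncritical point. Here is an instance for the exact rules of Algorithm~\ref{alg}. Let $\theta=0$, let $\sigma\in(0,1/2)$ be arbitrary, and consider
\[
X(x,y)=(x,\,1+y^2),\qquad\grad\varphi(x,y)=\bigl(x,\,2y(1+y^2)\bigr).
\]
Then $\varphi\ge\varphi(0,0)=1/2$. Choose $p_0=(x_0,y_0)$ with $x_0>0$, with $y_0$ transcendental, and so close to the origin that $\varphi(p_0)\le(1+\sigma)/2$. As long as $y_k\ne0$, the algorithm does not stop, \eqref{eq:newton} has a unique solution, and
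\[
x_{k+1}=(1-\alpha_k)x_k,\qquad y_{k+1}=y_k-\alpha_k\frac{1+y_k^2}{2y_k}.
\]
Thus $(2-\alpha_k)y_k^2-2y_{k+1}y_k-\alpha_k=0$ with $\alpha_k\in(0,1]$ rational. If $y_{k+1}$ were algebraic, $y_k$ would be too. By induction every $y_k$ is transcendental, hence nonzero, and the run consists of infinitely many Newton iterations.

Since $s_k=\|X(p_k)\|^2\ge1$, summing \eqref{eq:armijo} gives $\sigma\sum_k\alpha_k\le\varphi(p_0)-1/2\le\sigma/2$. Therefore
\[
x_k=x_0\prod_{j<k}(1-\alpha_j)\ge x_0\Bigl(1-\sum_{j<k}\alpha_j\Bigr)\ge\frac{x_0}{2}.
\]
The sublevel sets of $\varphi$ are compact, so $\{p_k\}$ has accumulation points. Each has a positive first coordinate, so none is critical. Hence the hypothesis of Theorem~\ref{th:main}(i) cannot be dropped.

\subsection{The rate can be linear above the threshold}
The second example is a zigzag of steepest descent. Given $\kappa>1$, choose $0<a<b$ with $b/a=\kappa$ and $a^2+b^2=2$, and let
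\[
X(x,y)=(ax,\,by).
\]
Then $\nabla X$ is constant and nonsingular, and $\tau:=\tau(\nabla X)=ab$. The number $\lambda=1-a^2=b^2-1$ lies in $(0,1)$ and satisfies $\lambda^2=1-\tau^2$. Take any $\theta\in(\tau,1]$ and $\sigma\in(0,\tau^2/2]$.

At a point $p=t(b,\pm a)$ with $t>0$, the Newton direction is $-p$ and the gradient of $\varphi$ is $g=t\tau(a,\pm b)$. We have $\langle g,p\rangle=2t^2\tau^2=\tau\|g\|\|p\|$, so the Newton direction fails \eqref{eq:angle}. Moreover, $\|g\|^2=2\varphi(p)$ and
\[
p-g=\lambda t(b,\mp a),\qquad\varphi(p-g)=\lambda^2\varphi(p)=\varphi(p)-\tfrac12\tau^2\|g\|^2,
\]
so the unit gradient step is accepted. Starting from $p_0=(b,a)$, the iterates are $p_k=\lambda^k(b,(-1)^ka)$. They converge to the nonsingular zero at the origin with the constant ratio $\lambda$.

Hence $2\kappa/(1+\kappa^2)$ cannot be replaced in Theorem~\ref{th:main}(iii) by a larger threshold depending only on $\kappa$. For instance, $\kappa=2$ gives $\tau=4/5$ and $\lambda=3/5$, which covers the values $\sigma=10^{-3}$ and $\theta\in\{0.9,\,0.9999\}$ used in the experiments of \cite{BFF}.

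\subsection{Newton iterations are necessary for the superlinear rate}
Finally, for $\theta<1$, Theorem~\ref{th:main}(iii) covers every run that converges superlinearly to a nonsingular zero. The argument follows the idea of Dennis and Mor\'e \cite{DM}.

\begin{proposition}
In the setting of Theorem~\ref{th:main}, let $\nabla X(\bar p)$ be nonsingular and $\theta<1$. If $\{p_k\}$ converges superlinearly to $\bar p$, then there are only finitely many gradient iterations.
\end{proposition}
\begin{proof}
For large $k$, put $u_k=-\nabla X(p_k)^{-1}X(p_k)$ and $w_k=\alpha_kv_k$. By \eqref{eq:norm}, \eqref{eq:bound} and \eqref{eq:length},
\[
\|w_k-u_k\|\le L\|X(p_k)+\nabla X(p_k)w_k\|=L\|X(p_{k+1})\|+o(\|w_k\|)=o(\|X(p_k)\|).
\]
Since $\|X(p_k)\|\le L\|u_k\|$, the cosine of the angle between $v_k$ and $u_k$ tends to $1$. In a gradient iteration, $v_k=-g_k$ and $u_k$ fails \eqref{eq:angle}, so this cosine is less than $\theta<1$. That can happen only finitely often.
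\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%
The global and the local behavior of the modified damped Newton method both follow from Lemma~\ref{le:main}. The saving comes from working with the residual, which the line search already controls, and passing to the distance only through \eqref{eq:bound}. The proof also separates the roles of the angle parameter. Any $\theta>0$ makes accumulation points critical. Convergence to a nonsingular accumulation point holds whatever $\theta$ is. The rate is superlinear for $\theta<2\kappa/(1+\kappa^2)$ and can be merely linear for $\theta>2\kappa/(1+\kappa^2)$.

\end{document}
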